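# A SHARP THRESHOLD FOR CONVEX POSTERIOR PROBABILITY REGIONS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

A function is observed at $n$ equally spaced points with Gaussian errors of known variance. It is given the Gaussian prior defined by a stochastic differential equation of order $m\ge2$. Cox (1993) showed that the frequentist coverage of the $(1-\alpha)$ posterior $L_2$ ball has lower limit 0 for prior-almost every function. We ask how far the ball must be deformed to remove this defect, if convexity and posterior probability are to be kept. Let $R_*=\{(4-4^{1/(2m)})/3\}^{1/2}$. It is shown that every convex $(1-\alpha)$ posterior region containing the concentric ball with a fixed fraction $R>R_*$ of the radius inherits the defect, however its shape depends on the data. For $R<R_*$ there is such a region whose coverage tends to $1-\alpha$ with prior probability 1. For regions symmetric about the posterior mean the threshold is 0, so no norm equivalent to the $L_2$ norm helps. Sharp thresholds are also found for other centers and for a range of Sobolev norms. In a continuous time version of the problem, the negative results persist when the scale of the prior is estimated by marginal likelihood.

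*Key words and phrases.* Bayesian inference, nonparametric regression, confidence regions, convex sets, Gaussian isoperimetry.

## 1. Introduction.

This article concerns the shape of Bayesian regions in the model

$$Y_{ni}=\beta(i/n)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where the errors are independent $N(0,\sigma^2)$ and $\sigma$ is known. The prior is that of Cox (1993). Thus $L\beta$ is Gaussian white noise on $[0,1]$, where $L$ is a constant coefficient differential operator of order $m\ge2$. The solution is fixed by $m$ boundary values having a nonsingular centered normal distribution. Integrated Brownian motion with normal initial values is an example with $m=2$.

Let $\hat\beta_n$ be the posterior mean and let $B(\theta,t)$ denote the closed $L_2$ ball with center $\theta$ and radius $t$. Fix $\alpha\in(0,1)$ and define $\Delta_n$ by

$$P\big[\beta\in B(\hat\beta_n,\Delta_n^{1/2})\mid Y_n\big]=1-\alpha.\tag{1.2}$$

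The frequentist coverage of a region $C_n=C_n(Y_n)$ is $p_n(\beta)=P[\beta\in C_n\mid\beta]$. For the ball in (1.2), Cox proved that

$$\liminf_{n\to\infty}p_n(\beta)=0\qquad\text{a.s.}\tag{1.3}$$

The defect may appear slight, since multiplying the radius by any constant greater than 1 sends the coverage to 1. But this also sends the posterior probability to 1, and the level $1-\alpha$ is then lost in both senses. Suppose we insist on the level, and look for a convex region which has it in both senses. How much of the ball can such a region retain?

The answer depends only on $m$. Put

$$R_*=\left(\frac{4-4^{1/(2m)}}{3}\right)^{1/2}.\tag{1.4}$$

The following statements are consequences of Theorem 4.2 and Corollary 4.3.

1. Let $C_n$ be closed and convex, with posterior probability at most $1-\alpha$. If it contains $B(\hat\beta_n,R\Delta_n^{1/2})$ for a constant $R>R_*$, then (1.3) holds. No other restriction is placed on its shape or on its dependence on the data.

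2. There are closed convex regions $C_n$, of posterior probability exactly $1-\alpha$, such that
$$B\big(\hat\beta_n,(R_*-o(1))\Delta_n^{1/2}\big)\subseteq C_n\subseteq B\big(\hat\beta_n,(1+o(1))\Delta_n^{1/2}\big)$$
and $p_n(\beta)\to1-\alpha$ a.s.

3. If $C_n$ is symmetric about $\hat\beta_n$, then statement 1 holds for every $R>0$. In particular, (1.3) holds for the posterior ball of every norm equivalent to the $L_2$ norm, and of the $L_p$ norms with $1\le p\le2$.

Thus the Hausdorff distance by which the ball must be deformed is a fixed fraction $1-R_*$ of its radius. Some values are given in Table 1. The constant can also be expressed by

$$R_*^2\Delta_n\sim\tfrac43(\Delta_n-\Delta_{4n}).$$

The right side would equal $\Delta_n$ if the radius decreased at the parametric rate.

TABLE 1

| $m$ | 2 | 3 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $R_*$ | 0.928 | 0.956 | 0.968 | 0.988 | 1 |

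These results relate to earlier work in the following ways.

1. Cox's negative result was taken further by Freedman (1999), Johnstone (2010) and Leahu (2011), who analyze the squared error and the failure of the Bernstein–von Mises theorem. Cox obtains (1.3) from a law of the iterated logarithm for a quadratic form. No such form is available for a general convex region, and we use isoperimetry instead.

2. Knapik, van der Vaart and van Zanten (2011) and Szabó, van der Vaart and van Zanten (2015) obtain coverage by undersmoothing or by inflating the ball. The resulting regions are conservative.

3. Castillo and Nickl (2013, 2014) and Ray (2017) obtain exact asymptotic coverage by using weaker norms. Their regions have width of order $n^{-1/2}$ in the first few coordinates, which is far less than $\Delta_n^{1/2}$. Statement 3 shows that some such thinness is unavoidable for convex regions symmetric about $\hat\beta_n$. Statement 2 shows that it is avoidable without symmetry.

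4. In parametric models, Severini (1993) and Sweeting (1999) perturb a region so that its posterior and coverage probabilities agree to higher order. Statement 2 has the same aim. Here, however, the perturbation must be of first order.

I am not aware of earlier work on the threshold (1.4), or on (1.3) for general convex regions.

Section 2 gives finite sample inequalities for an abstract linear model. The threshold is found in Section 3 for a continuous time model, for Cox's norms $\|\cdot\|_\rho$ with $0\le\rho<1-1/(2m)$, and for centers at any given relative distance from $\hat\beta_n$. Estimation of the prior scale is also treated there. Section 4 carries the results for known scale over to (1.1). Section 5 explains the constant and shows that convexity and the condition $\rho\ge0$ cannot be dropped.

## 2. Convex regions in the abstract linear model.

The sample size plays no role in this section. Let $H$ be a Hilbert space with orthonormal basis $e_1,e_2,\dots$, and let $B(\theta,t)$ now denote a closed ball in $H$. Let $x_\nu$ and $v_\nu$ be positive numbers with $v_\nu\le s^2$ and $\sum v_\nu(1+1/x_\nu)<\infty$. The parameter and the observations are

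$$\beta=\sum_\nu\{v_\nu(1+1/x_\nu)\}^{1/2}\beta_\nu e_\nu,\qquad Y_\nu=\beta_\nu+x_\nu^{1/2}\varepsilon_\nu,$$

where the $\beta_\nu$ and $\varepsilon_\nu$ are i.i.d. $N(0,1)$. The variables

$$Z_\nu=\frac{\beta_\nu+x_\nu^{1/2}\varepsilon_\nu}{(1+x_\nu)^{1/2}},\qquad \xi_\nu=\frac{x_\nu^{1/2}\beta_\nu-\varepsilon_\nu}{(1+x_\nu)^{1/2}}\tag{2.1}$$

are again i.i.d. $N(0,1)$. The posterior mean and the estimation error are

$$\hat\beta=\sum_\nu(v_\nu/x_\nu)^{1/2}Z_\nu e_\nu,\qquad \delta=\beta-\hat\beta=\sum_\nu v_\nu^{1/2}\xi_\nu e_\nu.\tag{2.2}$$

In particular, $\delta$ is independent of $Y$. A *convex region* is a closed convex set $C(Y)\subseteq H$ for which $\{(\theta,y):\theta\in C(y)\}$ is measurable. A function $k(x)$ is identified with the diagonal operator having entries $k(x_\nu)$.

**LEMMA 2.1.** *Let $C\subseteq H$ be closed and convex, and let $\eta>0$.*

(a) *If $G$ is Gaussian with covariance at most $s^2I$ and $P[G\in C]\le\Phi(z)$, then $P[B(G,\eta)\subseteq C]\le\Phi(z-\eta/s)$.*

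(b) *If $B(w,\eta)\subseteq C$, $0<u\le1$ and $g+u(g-w)\in C$, then $B(g,u\eta/2)\subseteq C$.*

**PROOF.** Let $\mathscr K$ be the unit ball of the reproducing kernel Hilbert space of $G$, so that $\mathscr K\subseteq B(0,s)$. The Gaussian isoperimetric inequality [Borell (1975)] states that

$$P[G\in A+t\mathscr K]\ge\Phi\big(\Phi^{-1}(P[G\in A])+t\big)$$

for closed $A$ and $t>0$. Take $A=\{g:B(g,\eta)\subseteq C\}$ and $t=\eta/s$ to get (a). For (b), note that $g$ is the convex combination of $g+u(g-w)$ and $w$ which gives $w$ the weight $u/(1+u)\ge u/2$. $\square$

De, Nadimpalli and Servedio (2021) use isoperimetry in a similar way, to relate the inradius of a symmetric convex set to the growth of its measure under dilation. We will obtain an approximate dilation of the posterior by changing the prior.

Let $k(x_\nu)$ be nonzero for only finitely many $\nu$, and let $0<u\le1$. Put

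$$h_\nu=(1+1/x_\nu)\{1-(1+uk(x_\nu))^{-2}\},$$

and assume that $|h_\nu|\le1/4$ for all $\nu$. Let $P_u$ be the model in which $\beta_\nu$ has prior variance $1/(1-h_\nu)$. The density $J=dP_u/dP$ depends only on those $\beta_\nu$ with $k(x_\nu)\ne0$, and

$$EJ^2=\prod_\nu\frac{1-h_\nu}{(1-2h_\nu)^{1/2}}\le\exp\Big(\sum_\nu h_\nu^2\Big).\tag{2.3}$$

The posterior precision of $\beta_\nu$ changes from $1+1/x_\nu$ to $1+1/x_\nu-h_\nu$. Its posterior mean and variance are therefore both multiplied by $(1+uk(x_\nu))^2$. Hence the $P_u$ posterior is the conditional law under $P$, given $Y$, of

$$\beta^u=(1+uk)^2\hat\beta+(1+uk)\delta=\beta+u\{k\delta+k(2+uk)\hat\beta\}.\tag{2.4}$$

Define $Q$ by $dQ=E[J\mid Y]\,dP$. Under $Q$ the data have their $P_u$ distribution, while conditional distributions given the data are those of $P$. For every event $F$,

$$Q[F]\le(EJ^2\,P[F])^{1/2}.\tag{2.5}$$

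**PROPOSITION 2.2.** *Let $C$ be a convex region with coverage $p(\beta)$, let $\tilde\beta=\hat\beta+D$ be an estimate, and let $0<\eta<R_0$. Let $F$ be an event on which $P[\beta\in C\mid Y]\le\Phi(z)$ and $C\supseteq B(\tilde\beta,R_0)$. Suppose that one of the following holds throughout $F$:*

(a) $\|(1-k)\delta-k(2+uk)\hat\beta-D\|\le R_0-\eta$.

(b) *$C$ is symmetric about $\tilde\beta$, $\|D\|\le u\eta/4$ and $\|(1-k)\delta\|\le R_0-\eta$.*

*Then*

$$E[p(\beta)J]\le\Phi\big(z-u\eta/(4s)\big)+Q[F^c].$$

**PROOF.** The left side equals $P_u[\beta\in C]=Q[\beta^u\in C]$. We claim that

$$Q[\beta^u\in C]\le Q\big[F\cap\{B(\beta,u\eta/4)\subseteq C\}\big]+Q[F^c].\tag{2.6}$$

The proposition then follows from Lemma 2.1(a), applied conditionally on $Y$.

In case (a), let $\zeta$ be the vector inside the norm and put $w=\tilde\beta+\zeta$. By (2.4), $\beta^u=\beta+u(\beta-w)$. On $F$ we have $B(w,\eta)\subseteq C$, so Lemma 2.1(b) gives (2.6).

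In case (b) we use the inequality of Anderson (1955): a centered Gaussian measure gives no more mass to a translate of a symmetric convex set than to the set itself. For those $Y$ for which $C$ is symmetric about $\tilde\beta$, it yields

$$P[\beta^u\in C\mid Y]\le P[\tilde\beta+(1+uk)\delta\in C\mid Y].$$

Put $g=\tilde\beta+\delta$ and $w=\tilde\beta+(1-k)\delta$, so that $\tilde\beta+(1+uk)\delta=g+u(g-w)$. On $F$, if this point lies in $C$ then $B(g,u\eta/2)\subseteq C$. Since $\|g-\beta\|=\|D\|\le u\eta/4$, (2.6) follows. $\square$

The next lemma takes the place of the law of the iterated logarithm.

**LEMMA 2.3.** *Let $J_1,\dots,J_M$ be independent and nonnegative, with $EJ_j=1$ and $EJ_j^2\le M^{1/2}$. Let $X_1,\dots,X_M$ be nonnegative random variables with $E[X_jJ_j]\le\epsilon^2$. Then*

$$P\Big[\min_jX_j>\epsilon\Big]\le2\epsilon+4M^{-1/2}.$$

**PROOF.** The average $\bar J$ of the $J_j$ satisfies $P[\bar J<1/2]\le4M^{-1/2}$. Also $E[\bar J\min_jX_j]\le\epsilon^2$, so $P[\min_jX_j>\epsilon,\ \bar J\ge1/2]\le2\epsilon$. $\square$

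## 3. Continuous time observations.

In this section the observation is

$$Y(t)=\beta(t)+\lambda^{1/2}\varepsilon(t),\qquad 0\le t\le1,\qquad\lambda=\sigma^2/n,$$

where $\varepsilon$ is standard Gaussian white noise. The subscript $n$ is often omitted.

We need the following facts from Section 3 of Cox (1993). There is an orthonormal basis $\phi_\nu$ of $L_2[0,1]$ with $\beta=\sum\gamma_\nu^{-1/2}\beta_\nu\phi_\nu$, and $\gamma_\nu/\nu^{2m}$ has a finite positive limit. For $0\le\rho\le1$, the norm given by

$$\|\theta\|_\rho^2=\sum_\nu\gamma_\nu^\rho\Big(\int\theta\phi_\nu\Big)^2$$

is equivalent to the Sobolev norm of order $m\rho$. For $\rho=0$ it is the $L_2$ norm.

Fix $0\le\rho<1-1/(2m)$ and let $H$ be the space with norm $\|\cdot\|=\|\cdot\|_\rho$. This is the model of Section 2 with

$$e_\nu=\gamma_\nu^{-\rho/2}\phi_\nu,\qquad x_\nu=\lambda\gamma_\nu,\qquad v_\nu=\frac{s^2x_\nu^\rho}{1+x_\nu},\qquad s^2=\lambda^{1-\rho}.$$

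Put

$$a=\rho+\frac1{2m},\qquad N=\lambda^{-1/(2m)},\qquad r^2=r_n^2=E\|\delta\|^2=\sum_\nu v_\nu .$$

Let $\Lambda$ be the probability measure on $(0,\infty)$ with density proportional to $x^{a-1}/(1+x)$. Approximating sums by integrals shows that $r^2/(Ns^2)$ has a finite positive limit. It also shows that, for bounded piecewise continuous $g$,

$$r^{-2}\sum_\nu g(x_\nu)v_\nu\to\int g\,d\Lambda.\tag{3.1}$$

For $K\ge4$, partial fractions give

$$f(K):=\int\frac K{K+x}\,d\Lambda=\frac{K-K^a}{K-1}.$$

Consequently

$$\int\frac{x}{(K+x)^2}\,d\Lambda=f'(K),\qquad\int\frac{K^2}{(K+x)^2}\,d\Lambda=f(K)-Kf'(K).\tag{3.2}$$

The threshold for a center at distance $dr$ from $\hat\beta$, where $d\ge0$, will be given by

$$R_*(d)^2=\inf_{K>4}\Big\{f(K)+\frac{Kd^2}{K-4}\Big\}.\tag{3.3}$$

Since $f$ is increasing, $R_*(0)^2=(4-4^a)/3$, which agrees with (1.4) when $\rho=0$. Since $1-f(K)\sim K^{a-1}$ as $K\to\infty$, we have $R_*(d)^2<1+d^2$, and the infimum is attained when $d>0$. Let $K$ be a minimizer, with $K=4$ when $d=0$. Then

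$$d=\tfrac12(K-4)f'(K)^{1/2},\qquad R_*(d)^2=f(K)+\tfrac14K(K-4)f'(K).\tag{3.4}$$

Call a sequence of events $E_n$ *negligible* if $P[E_n]=O(n^{-q})$ for every $q$. Then $P[E_n\mid\beta]\to0$ a.s., and the events $\{P[E_n\mid Y]>1/n\}$ are also negligible. In statements which hold off negligible events, order symbols stand for nonrandom bounds.

A polynomial $X$ of degree at most 2 in Gaussian variables satisfies $(E|X|^q)^{1/q}\le(q-1)(EX^2)^{1/2}$ for $q\ge2$ [Theorem 5.10 of Janson (1997)]. Hence, for each $\epsilon>0$,

$$|X_n-EX_n|\le n^\epsilon(\operatorname{Var}X_n)^{1/2}\quad\text{off negligible events}\tag{3.5}$$

for any sequence of such polynomials. The same is true conditionally on $Y$.

**THEOREM 3.1.** *Let $C_n$ be convex regions, $\tilde\beta_n$ estimates, and $R>0$, $d\ge0$ constants. Suppose that, off negligible events,*

$$P[\beta\in C_n\mid Y]\le1-\alpha,\qquad C_n\supseteq B(\tilde\beta_n,Rr_n).$$

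*Suppose also that one of the following holds off negligible events:*

(a) $\|\tilde\beta_n-\hat\beta_n\|\le dr_n$, *where* $R>R_*(d)$.

(b) *$C_n$ is symmetric about $\tilde\beta_n$, and $\|\tilde\beta_n-\hat\beta_n\|\le d\,s_n$.*

*Then (1.3) holds along any given subsequence of sample sizes. Moreover, there is a $\kappa>0$ such that $p_n(\beta)\le(\log n)^{-\kappa}$ infinitely often, a.s.*

**REMARK.** The function $R_*(d)$ is upper semicontinuous, being an infimum of continuous functions. So $d$ may be replaced by $d+o(1)$ in the bound in (a).

**PROOF OF THEOREM 3.1.** In case (a), choose $K>4$ with $f(K)+Kd^2/(K-4)<R^2$, and put

$$k(x)=\frac{x}{K+x}1_{[1/T,T]}(x),\qquad \ell^2=\int(1-k)^2d\Lambda+\Big\{2\Big(\int\frac{k^2}{x}\,d\Lambda\Big)^{1/2}+d\Big\}^2 .$$

As $T\to\infty$, (3.2) and the Cauchy–Schwarz inequality give

$$\ell^2\to f(K)-Kf'(K)+\{2f'(K)^{1/2}+d\}^2\le f(K)+\frac{Kd^2}{K-4}.$$

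In case (b), put $k=1_{[1/T,T]}$ and $\ell^2=\int(1-k)^2d\Lambda$, which tends to 0 as $T\to\infty$. In either case we can fix $T$ so that $\ell<R$.

We apply Proposition 2.2 with

$$R_0=Rr,\qquad\eta=(R-\ell)r/2,\qquad u=tN^{-1/2},\qquad 1\le t\le(\log n)^{1/2}.$$

Only $O(N)$ of the $h_\nu$ are nonzero, and they are uniformly $O(u)$. Using (2.3), we find constants $c_1\ge1$ and $c_2>0$ such that, for large $n$,

$$EJ_n^2\le\exp(c_1t^2),\qquad u\eta/(4s)\ge c_2t.\tag{3.6}$$

Consider condition (a) of the proposition. The variable $\|k\hat\beta\|^2$ has standard deviation $O(sr)$. By (2.2), (3.1) and (3.5), off negligible events,

$$\|k\hat\beta\|^2=\Big\{\int x^{-1}k^2\,d\Lambda+o(1)\Big\}r^2.$$

Put $w=2k\hat\beta+D$, so that $\|w\|=O(r)$. Given $Y$, the variable $\|(1-k)\delta-w\|^2$ has mean $\sum(1-k(x_\nu))^2v_\nu+\|w\|^2$ and standard deviation $O(sr)$. The remaining term $uk^2\hat\beta$ has norm $o(r)$, uniformly in $t$. So off negligible events the norm in condition (a) is at most $(\ell+o(1))r$, which is less than $R_0-\eta$.

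In case (b), the same argument bounds $\|(1-k)\delta\|$. Also $\|D\|\le ds\le u\eta/4$ as soon as $c_2t\ge d$.

In both cases, then, $F^c$ is negligible, and $EJ_n^2\le n^{c_1}$. Write $\Phi(z_\alpha)=1-\alpha$. By Proposition 2.2 and (2.5), for large $n$ and $\max(1,d/c_2)\le t\le(\log n)^{1/2}$,

$$E[p_n(\beta)J_n]\le\Phi(z_\alpha-c_2t)+1/n.\tag{3.7}$$

Now let $M$ be large. Choose $n_1,\dots,n_M$ from the given subsequence with $n_1\ge M$ and $n_{j+1}>T^2n_j$, and take $t^2=(\log M)/(2c_1)$. The densities $J_{n_j}$ depend on disjoint sets of the $\beta_\nu$, so they are independent. By (3.6) their second moments are at most $M^{1/2}$. The right side of (3.7) is at most $M^{-4\kappa}$ for some $\kappa>0$ not depending on $M$. Lemma 2.3 gives

$$P\Big[\min_jp_{n_j}(\beta)\le M^{-2\kappa}\Big]\to1\qquad\text{as }M\to\infty.$$

These events therefore occur for infinitely many $M$, a.s., which proves the first assertion. For the full sequence we can arrange that $\log n_M=O(M)$, and this gives the second. $\square$

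**THEOREM 3.2.** *Let $d\ge0$. For all large $n$ there are estimates $\tilde\beta_n$ with $\|\tilde\beta_n-\hat\beta_n\|=dr_n$, constants $\epsilon_n\to0$, and convex regions $C_n$ such that*

$$B\big(\tilde\beta_n,(R_*(d)-\epsilon_n)r_n\big)\subseteq C_n\subseteq B\big(\tilde\beta_n,((1+d^2)^{1/2}+\epsilon_n)r_n\big),\tag{3.8}$$

$$P[\beta\in C_n\mid Y]=1-\alpha\quad\text{a.s.},\qquad p_n(\beta)\to1-\alpha\quad\text{a.s.}$$

**PROOF.** Take $K$ as in (3.4), and let $A$ be the operator $K/(K+x)$. Put

$$U=(I-A)\hat\beta,\qquad D=dr\,U/\|U\|,\qquad\tilde\beta=\hat\beta+D,$$

$$S(\theta)=\langle A(\theta-\hat\beta)-KU,\ \theta-\hat\beta\rangle .$$

The function $S$ is convex and continuous on $H$. The region will be formed from a level set of $S$ and the two balls in (3.8), which we call $B^-$ and $B^+$. Each requirement placed on $\epsilon_n$ below is met if $\epsilon_n\to0$ slowly enough.

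*Step 1: The distribution of $S(\beta)$.* Let $w_\nu=Kv_\nu/(K+x_\nu)$. From (2.1) and (2.2) we obtain the identity

$$S(\beta)=\sum_\nu w_\nu\big(\xi_\nu^2-x_\nu^{1/2}Z_\nu\xi_\nu\big)=\sum_\nu w_\nu\big(\varepsilon_\nu^2-x_\nu^{1/2}\beta_\nu\varepsilon_\nu\big).\tag{3.9}$$

The first form gives the posterior distribution of $S(\beta)$ and the second gives its sampling distribution. The two are the same function of the conditioning sequence. That the two conditional means agree may be viewed as an instance of the identity of Stein (1981).

Put $\mu=\sum w_\nu$ and $\tau^2=\sum w_\nu^2(2+x_\nu)$. We have $w_\nu^2(2+x_\nu)=O(s^2v_\nu)$. The terms with $1\le x_\nu\le2$ supply a matching lower bound, so $\tau\asymp sr$. For a sequence $y$, let $F_y$ be the distribution function of

$$\tau^{-1}\sum_\nu w_\nu\big(\varepsilon_\nu^2-1-x_\nu^{1/2}y_\nu\varepsilon_\nu\big).$$

Its variance is $V(y)=\tau^{-2}\sum w_\nu^2(2+x_\nu y_\nu^2)$. For real $p$ and $q$,

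$$E\exp\big(i\{p(\varepsilon_1^2-1)+q\varepsilon_1\}\big)=(1-2ip)^{-1/2}\exp\Big(-ip-\frac{q^2}{2(1-2ip)}\Big),$$

and the logarithm of this is $-(p^2+q^2/2)(1+O(|p|))$ as $p\to0$. Since $\max w_\nu/\tau=O(N^{-1/2})$, it follows that $F_y\to\Phi$ uniformly whenever $V(y)\to1$.

When $y$ is an i.i.d. $N(0,1)$ sequence, $V(y)$ has mean 1 and variance $O(1/N)$. Apply (3.5) with $y=(Z_\nu)$ and with $y=(\beta_\nu)$. Off negligible events, both the posterior and the sampling distribution functions of $(S(\beta)-\mu)/\tau$ are within $o(1)$ of $\Phi$.

*Step 2: Adding the inner ball.* Consider the six variables

$$\|\delta\|^2,\quad\langle A\delta,\delta\rangle,\quad\|A\delta\|^2,\quad\|U\|^2,\quad\langle U,\delta\rangle,\quad\langle U,A\delta\rangle.\tag{3.10}$$

Each has standard deviation $O(sr)$. Write $f=f(K)$ and $f'=f'(K)$. By (3.1), (3.2) and (3.5), off negligible events their ratios to $r^2$ are within $o(1)$ of

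$$1,\quad f,\quad f-Kf',\quad f',\quad0,\quad0,$$

respectively. Let $g=A\delta-KU/2$, which is half the gradient of $S$ at $\beta$. Using (3.4), we get

$$\|g\|^2/r^2=f-Kf'+K^2f'/4+o(1)=R_*(d)^2+o(1),$$

$$\langle g,\beta-\tilde\beta\rangle/r^2=f+Kd(f')^{1/2}/2+o(1)=R_*(d)^2+o(1),$$

$$\|\beta-\tilde\beta\|^2/r^2=1+d^2+o(1).$$

Thus, off negligible events,

$$\beta\in B^+\qquad\text{and}\qquad\sup_{\theta\in B^-}\langle g,\theta-\beta\rangle<0.\tag{3.11}$$

Let $C(q)$ be the intersection of $B^+$ with the closed convex hull of $B^-\cup\{\theta:S(\theta)<q\}$. When (3.11) holds,

$$S(\beta)<q\ \Longrightarrow\ \beta\in C(q)\ \Longrightarrow\ S(\beta)\le q.\tag{3.12}$$

The first implication is clear. For the second, suppose $S(\beta)>q$. By convexity,

$$2\langle g,\theta-\beta\rangle\le q-S(\beta)<0\qquad\text{whenever }S(\theta)<q.$$

Together with (3.11), this shows that $g$ strictly separates $\beta$ from the hull.

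*Step 3: Exact posterior probability.* Suppose $C^-\subseteq C^+$ are closed convex sets lying between $B^-$ and $B^+$, and that their posterior probabilities bracket $1-\alpha$. Consider the posterior probability of

$$C^+\cap\{\theta:\operatorname{dist}(\theta,C^-)\le t\},\qquad t\ge0.$$

It is positive, nondecreasing and right continuous in $t$. It is log-concave in $t$ because Gaussian measures are log-concave [Borell (1974)], and so it is continuous. The least $t$ at which it equals $1-\alpha$ gives a closed convex set between $C^-$ and $C^+$.

Put $q^\pm=\mu+(z_\alpha\pm\epsilon_n)\tau$. By Step 1 and (3.12), the posterior probabilities of $C(q^-)$ and $C(q^+)$ bracket $1-\alpha$ off negligible events. When they do, let $C_n$ be the set just constructed with $C^\pm=C(q^\pm)$.

Otherwise use $C^\pm=B^\pm$. This pair brackets $1-\alpha$ for all data when $n$ is large. Indeed, given $Y$, the variable $\|\delta-D\|^2$ has mean $(1+d^2)r^2$ and standard deviation $O(sr)$, while $R_*(d)^2<1+d^2$. Measurability of $C_n$ follows by forming the hulls from a countable dense subset of $H$.

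Finally, off negligible events,

$$S(\beta)<q^-\ \Longrightarrow\ \beta\in C_n\ \Longrightarrow\ S(\beta)\le q^+.$$

Step 1 and the Borel–Cantelli lemma now give $p_n(\beta)\to1-\alpha$ a.s. $\square$

Cox (1993) suggested that (1.3) might fail if the scale of the prior were estimated. He had cross validation in mind. We settle the corresponding question for marginal likelihood.

Multiply the prior covariance by $1+y$, the true value of $y$ being 0. Let $\hat y$ maximize the marginal likelihood over a compact subinterval of $(-1,\infty)$ having 0 in its interior.

**THEOREM 3.3.** *Suppose the hypotheses of Theorem 3.1 hold with the posterior distribution and its mean computed from the scale $1+\hat y$. Then (1.3) holds.*

**PROOF.** Put $b_\nu=1/(1+x_\nu)$. At scale $1+y$, the $Z_\nu$ are independent $N(0,1+yb_\nu)$. Twice the derivative of the log likelihood is $W(y)-yI(y)$, where

$$W(y)=\sum_\nu\frac{b_\nu(Z_\nu^2-1)}{(1+yb_\nu)^2},\qquad I(y)=\sum_\nu\frac{b_\nu^2}{(1+yb_\nu)^2}.$$

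Uniformly on the interval, $I(y)\asymp N$ and $I'(y)=O(N)$. For each $q$, the variables $W(y)$, $W'(y)$ and $W''(y)$ have $q$th absolute moments $O(N^{q/2})$. The supremum of a function on an interval is bounded by a constant times the sum of the $L_1$ norms of the function and its derivative. Hence $\sup_y(|W|+|W'|)\le N^{5/8}$ off negligible events. It follows that $\hat y$ is an interior point, that $\hat y=O(N^{-3/8})$, and that

$$\hat y=W(0)/I(0)+O(N^{-3/4}).\tag{3.13}$$

The estimated posterior is the conditional law, given $Y$, of

$$\beta^\circ=\Gamma\hat\beta+\Gamma^{1/2}\delta,\qquad\Gamma=\frac{1+x}{1+x/(1+\hat y)}.$$

Its covariance is $O(s^2)$. Since $|\Gamma-1|=O(|\hat y|\,x/(1+x))$, there is a constant $c_3$ such that, off negligible events,

$$\|\beta^\circ-\beta\|+\|\Gamma\hat\beta-\hat\beta\|\le c_3|\hat y|r.\tag{3.14}$$

We now alter the function $k$ in the proof of Theorem 3.1 so that the change of prior has little effect on $\hat y$. For $2\epsilon<1/T$, subtract $c_\epsilon x1_{[\epsilon,2\epsilon]}(x)$ from $k$, choosing $c_\epsilon$ so that

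$$\int k(x)\,x^{1/(2m)-2}(1+x)^{-1}dx=0.\tag{3.15}$$

Then $c_\epsilon=O(\epsilon^{-1/(2m)})$. The integral $\int x^{-1}k^2d\Lambda$ increases by $O(\epsilon^{1+\rho-1/(2m)})$, and the change in $\int(1-k)^2d\Lambda$ also tends to 0 with $\epsilon$. Fix $\epsilon$ so that $\ell<R$ still holds. The bounds (3.6) and the norm estimates following them remain valid, with new constants.

Keep $t$ fixed. Under $Q$, the variable $W(0)$ has variance $O(N)$. By (3.15), its mean is

$$\sum_\nu\frac{b_\nu^2h_\nu}{1-h_\nu}=2u\sum_\nu\frac{k(x_\nu)}{x_\nu(1+x_\nu)}+O(u^2N)=o(uN).$$

By (3.13) and Chebyshev's inequality, the event $\{c_3|\hat y|r>u\eta/8\}$ has $Q$-probability $O(t^{-2})+o(1)$.

Remove this event from $F$. For large $t$, (3.14) shows that condition (a) or (b) of Proposition 2.2 holds as before, so (2.6) is valid. On $F$, the inclusion $B(\beta,u\eta/4)\subseteq C_n$ implies $B(\beta^\circ,u\eta/8)\subseteq C_n$. Applying Lemma 2.1(a) to $\beta^\circ$, we conclude that

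$$\lim_{t\to\infty}\ \limsup_{n\to\infty}E[p_n(\beta)J_n]=0.$$

Given $\epsilon'>0$, fix $t$ so that the inner limit is less than $\epsilon'^2$. Apply Lemma 2.3 to $M$ widely separated sample sizes and let $M\to\infty$. This gives $P[\liminf p_n(\beta)>\epsilon']\le2\epsilon'$, and (1.3) follows. $\square$

## 4. Discrete time observations.

We return to (1.1), using the step function device of Brown and Low (1996). Let $\beta^{(n)}$ equal $\beta(i/n)$ on $((i-1)/n,i/n]$. Let $P$ be the law of $(\beta,Y)$ in Section 3, and let $P^*$ be its law when $Y=\beta^{(n)}+\lambda^{1/2}\varepsilon$.

Under $P^*$, the averages of $Y$ over the $n$ cells follow (1.1). The rest of $Y$ is independent of these averages and of $\beta$. So the $P^*$ posterior is the posterior for (1.1). We denote its mean by $\hat\beta^*$, and keep $\hat\beta$, $\delta$ and $r$ for the quantities of Section 3.

**LEMMA 4.1.**

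(a) *For almost every $\beta$, the total variation distance between $P[\,\cdot\mid\beta]$ and $P^*[\,\cdot\mid\beta]$ is $O(n^{-1/2})$.*

(b) *$P$ and $P^*$ have the same negligible sequences of events.*

(c) *Off negligible events, the total variation distance between the two posteriors is $O(n^{-1/4})$, and $\|\hat\beta^*-\hat\beta\|=O(n^{-1/4}s)$.*

**PROOF.** Let $X=\log(dP^*/dP)$. Given $\beta$, it is $N(-\chi/2,\chi)$ under $P$ and $N(\chi/2,\chi)$ under $P^*$, where

$$\chi=\|\beta-\beta^{(n)}\|_0^2/\lambda\le\|\beta'\|_0^2/(n\sigma^2).$$

Since $m\ge2$, the derivative $\beta'$ is a Gaussian element of $L_2$, and its norm has all moments. This proves (a). It also shows that $E_n=\{|X|>n^{-1/4}\}$ is negligible under both laws, which gives (b).

Off negligible events, both posteriors give $E_n$ mass at most $1/n$. Their density ratio is proportional to $e^X$. After both are conditioned on $E_n^c$, it therefore lies between $\exp(-2n^{-1/4})$ and $\exp(2n^{-1/4})$. This proves the first part of (c).

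For a unit vector $e\in H$, the number $\langle e,\hat\beta^*\rangle$ is a median of $\langle e,\beta\rangle$ under the $P^*$ posterior. Under the $P$ posterior this variable is normal, with mean $\langle e,\hat\beta\rangle$ and variance at most $s^2$. Hence

$$|\langle e,\hat\beta^*-\hat\beta\rangle|\le s\,\Phi^{-1}\big(1/2+O(n^{-1/4})\big),$$

uniformly in $e$. $\square$

**THEOREM 4.2.** *Let $m\ge2$ and $0\le\rho<1-1/(2m)$. Then Theorems 3.1 and 3.2 hold for the model (1.1), with its own posterior and posterior mean. If $\Delta_n$ is defined by (1.2) in the norm $\|\cdot\|_\rho$, then $\Delta_n\sim r_n^2$.*

**PROOF.** Suppose the hypotheses of Theorem 3.1 hold for (1.1), and regard $C_n$ as a function of the cell averages of $Y$. By Lemma 4.1(b) and (c), the hypotheses then hold under $P$, with $\alpha/2$ for $\alpha$ and $d+o(1)$ for $d$. By Lemma 4.1(a), the two coverages differ by $O(n^{-1/2})$ a.s. The conclusions therefore carry over.

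For Theorem 3.2, repeat the construction with $\hat\beta^*$ in place of $\hat\beta$, using the $P^*$ posterior in Step 3. The resulting region depends only on the data in (1.1).

Off negligible events, this substitution changes $S(\beta)$ and the variables (3.10) by $O(n^{-1/4}sr)$, which is $o(\tau)$. Step 2 is therefore unaffected. The posterior and sampling approximations of Step 1 hold under $P^*$ by Lemma 4.1(c) and (a), respectively.

It remains to check that $B^-$ and $B^+$ bracket $1-\alpha$ for all data. Under $P^*$, the error $\delta^*=\beta-\hat\beta^*$ is independent of the data. By Lemma 4.1,

$$\|\delta^*-D\|/r\to(1+d^2)^{1/2}$$

in $P^*$-probability, uniformly over nonrandom $D$ with $\|D\|=dr$. This gives the bracketing. The case $D=0$ gives $\Delta_n\sim r_n^2$. $\square$

**COROLLARY 4.3.** *In the setting of Theorem 4.2, let $|||\cdot|||$ be a norm equivalent to $\|\cdot\|_\rho$. Alternatively, let it be a norm satisfying $c\|\cdot\|_{L_1}\le|||\cdot|||\le c'\|\cdot\|_{L_2}$ for positive constants $c$ and $c'$. Then (1.3) holds for the $|||\cdot|||$-ball about the posterior mean which has posterior probability $1-\alpha$.*

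**PROOF.** Take $\rho=0$ in the second case. By Theorem 3.1(b), it suffices to show that the radius is at least a positive constant times $r$. For an equivalent norm this follows from $\|\delta^*\|/r\to1$.

In the second case, the Sobolev inequality $\theta(t)^2\le c_4N(\|\theta\|_0^2+\lambda\|\theta\|_1^2)$ gives

$$\operatorname{Var}\delta(t)=\lambda\sup\{\theta(t)^2:\|\theta\|_0^2+\lambda\|\theta\|_1^2\le1\}=O(r^2),$$

uniformly in $t$. Since $\int\operatorname{Var}\delta(t)\,dt=r^2$, we get $E\|\delta\|_{L_1}\ge c_5r$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|\delta\|_{L_1}\le s^2=o(r^2)$. By Lemma 4.1, $\|\delta^*\|_{L_1}\ge c_5r/2$ with $P^*$-probability tending to 1. $\square$

## 5. Concluding remarks.

The number 4 in (1.4) comes from a regression calculation. By (2.4), a small change in the $\nu$th prior variance moves the $\nu$th coordinate of a posterior draw by a multiple of the same coordinate of $\delta+2\hat\beta$. Regressing $\delta$ on $\delta+2\hat\beta$, one coordinate at a time, leaves a residual with mean square

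$$\sum_\nu\frac{4v_\nu}{4+x_\nu}=\frac43\,(r_n^2-r_{4n}^2).$$

If a convex region contains a ball about $\hat\beta$ large enough to absorb this residual, then the change of prior acts on it like a dilation, and coverage is lost. Symmetry allows the term $2\hat\beta$ to be discarded, and then the residual can be made arbitrarily small.

Convexity cannot be dropped. In the model of Section 3, for any $\epsilon\in(0,1)$, consider

$$B(\hat\beta,(1-\epsilon)r)\ \cup\ \big\{\theta\in B(\hat\beta,(1+\epsilon)r):\langle\theta-\hat\beta,e_1\rangle\le z_\alpha v_1^{1/2}\big\}.$$

Off negligible events, this set contains $\beta$ exactly when $\xi_1\le z_\alpha$. Since $x_1\to0$, (2.1) shows that its posterior probability and its coverage both tend to $1-\alpha$, a.s.

Nor can the condition $\rho\ge0$ be dropped. Cox's family of norms extends to $-1/(2m)<\rho<0$. For such $\rho$, choose $\rho'$ with $\max\{2\rho,-1/(2m)\}<\rho'<\rho$. Then

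$$\sum_\nu v_\nu^2=O\Big(\lambda^2\sum_\nu\frac{\gamma_\nu^{\rho'}}{1+x_\nu}\Big)=O\big(\lambda^{1+\rho-\rho'}r^2\big).$$

By (3.5), $\|\delta\|_\rho=r+o(\lambda^{1/2})$ off negligible events, whereas $v_1\asymp\lambda$. For any $\epsilon>0$, the equivalent norm $\|\theta\|_\rho+\epsilon|\langle\theta,e_1\rangle|$ therefore takes the value $r+\epsilon v_1^{1/2}(|\xi_1|+o(1))$ at $\delta$. In continuous time, its $(1-\alpha)$ posterior balls have coverage tending to $1-\alpha$ a.s. Thus $L_2$ is the weakest space in Cox's family for which (1.3) survives every equivalent renorming.

Several questions remain. The theorems do not decide the boundary case $R=R_*(d)$. They assume Gaussian errors, whereas Cox's result for balls needs only a moment condition. Finally, when the scale is estimated we have proved only the negative half of the threshold, and only for marginal likelihood in continuous time.
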